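\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb, amsmath, amsthm, bm, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\coh}{\mathrm{coh}}
\newcommand{\sld}{\mathrm{sld}}
\newcommand{\herm}{\mathsf{H}}

\title{A Short Proof of the One-Bit Capacity Bound for Square-Law Detection When the Phase Offset Carries Negligible Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the bound of Tasbihi and Kschischang that square-law detection of time-limited signals loses at most one bit per dimension relative to coherent detection. Like the original derivation, the proof requires that the constant phase offset of the received signal carry no information per dimension. This condition was originally taken to be automatic. It is shown that the bound can fail without it, and that it holds under additive circularly symmetric Gaussian noise when the total signal-to-noise ratio is subexponential in the dimension. With one extra term for the phase offset, the bound is proved for every channel.
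\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{A}{receiver} that uses square-law detection (SLD) sees only the intensity of a complex waveform, whereas a coherent receiver sees the waveform itself. A photodiode at the end of an optical fiber is the standard example. How much information it misses depends on how many waveforms share one intensity, a question of {\it phase retrieval} that goes back at least to Walther~\cite{walther}.

Mecozzi and Shtaif~\cite{mecozzi} combined such a count with the chain rule to obtain
\begin{equation}
C_\coh-1\leq C_\sld\leq C_\coh,
\label{eq:capacity}
\end{equation}
where $C_\coh$ and $C_\sld$ are the capacities of the two receivers in bits per complex dimension. Their signals are bandlimited, and their coherent receiver ignores a constant phase offset. Tasbihi and Kschischang~\cite{tasbihi} stated (\ref{eq:capacity}) for time-limited signals and a coherent receiver that does see the offset. Their result is the subject of this paper.

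The work in these proofs lies in counting the polynomials of a given magnitude on the unit circle, and it is done by first classifying them. In~\cite{mecozzi}, zeros are reflected across the circle, and the list so obtained is shown to be complete by the uniqueness of minimum-phase functions. In~\cite{tasbihi}, Fatou's theorem on Blaschke products gives a criterion in terms of root multiplicities, which are then counted with the arithmetic-geometric-mean inequality. The most elementary argument we know of factors the autocorrelation polynomial completely, matches its zeros in reflected pairs, and recovers the leading coefficient; see~\cite{beinert}, \cite[Theorem~3.1]{bendory} and \cite[Theorem~3.6]{edidin}. As stated there, it assumes nonzero first and last coefficients, so shorter signals and their shifts need a further count.

We show that no classification is needed. Fix a single zero of a single solution. Complex conjugation of the waveform shows that at least half of all solutions vanish there, and dividing by that zero lowers the degree by one. This gives the sharp count in a few lines, with no reflected pairs, no multiplicities and no support condition. The count itself is classical. So is the conjugation symmetry, which is used in~\cite{bendory} to halve the count once, after the classification, and induction on the degree is familiar from proofs of the Fej\'er--Riesz theorem. What we have not seen elsewhere is the use of the symmetry at every step in place of the classification. The passage from the count to mutual information is that of~\cite{mecozzi}.

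One correction to the statement is unavoidable. The derivation in~\cite{tasbihi} relies on a limit which says that the phase offset carries no information per dimension. That limit is asserted there for every channel, but it can fail, and {\it for an arbitrary channel the lower bound in (\ref{eq:capacity}) is false} (Theorem~\ref{thm:counterexample}). We prove an inequality that holds for every channel and that gives (\ref{eq:capacity}) whenever the limit asserted in~\cite{tasbihi} is true. Nothing else is assumed.

Sec.~\ref{sec:setup} fixes the model. The whole proof is in Sec.~\ref{sec:polynomials}, which gives the count, and Sec.~\ref{sec:capacity}, which gives the capacity bounds. Sec.~\ref{sec:phase} examines the condition on the phase offset, and Sec.~\ref{sec:discussion} notes some extensions.

Logarithms are to base $2$. We write $\mathbb{T}$ for the unit circle, $\mathbb{C}^{\leq n}[z]$ for the complex polynomials of degree at most $n$, and $(\cdot)^\ast$ and $(\cdot)^\herm$ for the conjugate and the conjugate transpose. The {\it phase class} of a vector or polynomial $g$ is $[g]\triangleq\{\tau g:\tau\in\mathbb{T}\}$.

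\section{Problem Setup}
\label{sec:setup}

The model is that of~\cite{tasbihi}. An arbitrary channel has random input $x(t)$ and output $y(t)$ in $\mathcal{L}^4[0,1)$, with Fourier coefficients $a_k$ and $b_k$, respectively. For $m\geq1$, let
\[
\bm{x}\triangleq(a_{-m},\ldots,a_m),\qquad \bm{y}\triangleq(b_{-m},\ldots,b_m),
\]
and let $\bm{s}$ be the coefficient vector of the trigonometric polynomial
\[
s(t;m)\triangleq\left|\sum_{k=-m}^{m}b_ke^{i2\pi kt}\right|^2.
\]
Thus, as in~\cite{tasbihi}, the series is truncated before it is squared. The dependence of the three vectors on $m$ is left implicit. The information rates of the two receivers are
\[
R_\coh\triangleq\liminf_{m\to\infty}\frac{I(\bm{x};\bm{y})}{2m+1},\qquad
R_\sld\triangleq\liminf_{m\to\infty}\frac{I(\bm{x};\bm{s})}{2m+1}.
\]
The capacities $C_\coh$ and $C_\sld$ are their suprema over any fixed nonempty set of admissible input distributions. These definitions agree with those of~\cite{tasbihi}, where the limits are assumed to exist and the suprema to be attained.

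The class $[\bm{y}]$ is the received signal without its phase offset. We regard it as a random variable by identifying it with the matrix $\bm{y}\bm{y}^\herm$. The information carried by the offset, in total and per dimension, is
\[
\Delta_m\triangleq I(\bm{x};\bm{y}\mid[\bm{y}]),\qquad
\delta\triangleq\limsup_{m\to\infty}\frac{\Delta_m}{2m+1}.
\]
The limit asserted in~\cite{tasbihi} is equivalent to $\delta=0$, as is checked in Sec.~\ref{sec:phase}.

The main proof uses two standard facts about random vectors, with mutual information taking values in $[0,\infty]$~\cite{gray}. If $B$ is a function of $A$, then $I(X;A)=I(X;B)+I(X;A\mid B)$. If each value of $B$ leaves at most $N$ possible values of $A$, then $I(X;A\mid B)\leq\log N$.

\section{On Polynomials of Equal Magnitude}
\label{sec:polynomials}

For $g(z)=\sum_{k=0}^ng_kz^k\in\mathbb{C}^{\leq n}[z]$, reverse and conjugate the list of $n+1$ coefficients to obtain
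\[
g^\dagger(z)\triangleq\sum_{k=0}^ng_{n-k}^\ast z^k.
\]
Then $(g^\dagger)^\dagger=g$, the map $g\mapsto g^\dagger$ sends phase classes to phase classes, and
\begin{equation}
g^\dagger(z)=z^ng(z)^\ast\qquad\text{for }z\in\mathbb{T}.
\label{eq:dagger}
\end{equation}
In particular, $|g^\dagger|=|g|$ on $\mathbb{T}$. This is all that the count requires.

\begin{theorem}
\label{thm:count}
If the members of a set $F\subseteq\mathbb{C}^{\leq n}[z]$ agree in magnitude at every point of $\mathbb{T}$, then they lie in at most $2^n$ phase classes.
\end{theorem}

\begin{proof}
We use induction on $n$. If all members of $F$ are constant, as they are when $n=0$, they lie in one class. Otherwise, some $f\in F$ has a zero $\alpha\in\mathbb{C}$. For any $g\in F$, (\ref{eq:dagger}) gives $gg^\dagger=z^n|f|^2=ff^\dagger$ on $\mathbb{T}$. Hence $gg^\dagger=ff^\dagger$ as polynomials, and so $g(\alpha)=0$ or $g^\dagger(\alpha)=0$. That is,
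\begin{equation}
g=(z-\alpha)p\qquad\text{or}\qquad g=\big((z-\alpha)p\big)^\dagger
\label{eq:twoforms}
\end{equation}
for some $p\in\mathbb{C}^{\leq n-1}[z]$. Every such $p$ has magnitude $|f(z)|/|z-\alpha|$ on $\mathbb{T}\setminus\{\alpha\}$, so by continuity these polynomials agree in magnitude on $\mathbb{T}$. By induction they lie in at most $2^{n-1}$ classes, and by (\ref{eq:twoforms}) each class $[p]$ yields at most two classes $[g]$.
\end{proof}

The bound is attained by the $2^n$ products whose $k$th factor, for $1\leq k\leq n$, is either $z-(k+1)$ or $1-(k+1)z$.

\section{Capacity Relative to Coherent Detection}
\label{sec:capacity}

The count limits what SLD can lose at each finite $m$, and the capacity bounds follow at once.

\begin{theorem}
\label{thm:main}
For every channel, every input distribution and every $m\geq 1$,
\begin{equation}
I(\bm{x};\bm{s})+\Delta_m\leq I(\bm{x};\bm{y})\leq I(\bm{x};\bm{s})+\Delta_m+2m,
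\label{eq:finite}
\end{equation}
and therefore
\begin{equation}
R_\sld\leq R_\coh\leq R_\sld+1+\delta.
\label{eq:rates}
\end{equation}
In particular, $C_\sld\leq C_\coh$ always. If $\delta=0$ for every admissible input, or merely for one input that attains $C_\coh$, then
\[
C_\coh-1\leq C_\sld\leq C_\coh.
\]
\end{theorem}

\begin{proof}
Since $\bm{s}$ is a function of $[\bm{y}]$, which is a function of $\bm{y}$, the chain rule gives
\[
I(\bm{x};\bm{y})=I(\bm{x};\bm{s})+I(\bm{x};[\bm{y}]\mid\bm{s})+\Delta_m.
\]
The vector $\bm{s}$ fixes the magnitude on $\mathbb{T}$ of the polynomial $\sum_{k=-m}^mb_kz^{k+m}\in\mathbb{C}^{\leq2m}[z]$. By Theorem~\ref{thm:count}, it leaves at most $2^{2m}$ possible values of $[\bm{y}]$. The middle term thus lies in $[0,2m]$, which proves (\ref{eq:finite}). Dividing by $2m+1$ and letting $m\to\infty$ gives (\ref{eq:rates}). Finally, every admissible input has $R_\sld\leq C_\coh$, and every admissible input with $\delta=0$ has $R_\coh\leq C_\sld+1$. Taking suprema completes the proof.
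\end{proof}

\section{On the Phase Offset}
\label{sec:phase}

This section is not needed for Theorem~\ref{thm:main}. It shows that the condition $\delta=0$ is the one used in~\cite{tasbihi}, that it cannot be dropped, and that it is mild in Gaussian noise.

In~\cite[Sec.~IV]{tasbihi}, an auxiliary output $\bm{w}=e^{i\Theta_m}\bm{y}$ is formed by rotating $\bm{y}$ until $\arg b_0$ reaches the nearest multiple of $2\pi/m$. (If $b_0=0$ we use the first nonzero entry of $\bm{y}$ instead, and if $\bm{y}=\bm{0}$ we put $\Theta_m=0$.) It is then asserted that
\begin{equation}
\lim_{m\to\infty}\frac{I(\bm{x};\Theta_m\mid\bm{w})}{2m+1}=0.
\label{eq:asserted}
\end{equation}
Now $\bm{w}$ determines $[\bm{y}]$, while $\bm{y}$ and $(\bm{w},\Theta_m)$ determine each other. Hence
\[
\Delta_m=I(\bm{x};\bm{w}\mid[\bm{y}])+I(\bm{x};\Theta_m\mid\bm{w}).
\]
The first term lies in $[0,\log m]$, because $\bm{w}$ takes at most $m$ values on each phase class. So (\ref{eq:asserted}) holds if and only if $\delta=0$.

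The reason offered for (\ref{eq:asserted}) is that the range of $\Theta_m$ shrinks to a point. This is not sufficient, since rescaling a variable does not change the information it carries. In the following example, which violates (\ref{eq:capacity}) for $q\geq5$, each increase in $m$ reveals one more base-$q$ digit of the offset.

\begin{theorem}
\label{thm:counterexample}
For every integer $q\geq2$ there is a channel, with all inputs admissible and $|y(t)|\leq3$, for which $C_\sld=0$ and $C_\coh=\frac12\log q$. Both capacities are attained by an input for which both rates exist as limits.
\end{theorem}

\begin{proof}
Write $a_0=|a_0|e^{i2\pi\theta}$ with $\theta\in[0,1)$, taking $\theta=0$ if $a_0=0$. Let $U$ be uniform on $[0,1)$ and independent of the input, let $U_j\triangleq U\bmod q^{-j}$ for $j\geq0$, and define the output by
\[
b_k=2^{-|k|}\exp\big(i2\pi(\theta+U_{|k|})\big).
\]
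Then $|y(t)|\leq\sum_k2^{-|k|}=3$. The input enters only through the common factor $e^{i2\pi\theta}$, so $\bm{s}$ is a function of $U$, and $I(\bm{x};\bm{s})=0$ for every $m$.

Let $D\triangleq U-U_m$ and $W\triangleq(\theta+U_m)\bmod1$. For $|k|\leq m$,
\[
b_k=2^{-|k|}\exp\big(i2\pi(W+(D\bmod q^{-|k|}))\big).
\]
Thus $(D,W)$ determines $\bm{y}$. Conversely, $b_m$ determines $W$, and then $b_0$ determines $D$. The variable $D$ consists of the first $m$ base-$q$ digits of $U$, so it is independent of $(\bm{x},U_m)$ and hence of $(\bm{x},W)$. Given $\bm{x}$, the variable $W$ is uniform on a set of length $q^{-m}$. With $h$ denoting differential entropy, it follows that
\[
I(\bm{x};\bm{y})=I(\bm{x};W)=h(W)+m\log q\leq m\log q,
\]
because $W\in[0,1)$. Equality holds for every $m$ when $\theta$ is uniform, for instance when $a_0$ is circularly symmetric Gaussian. Divide by $2m+1$ and let $m\to\infty$.
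\end{proof}

In additive Gaussian noise, such behavior requires an exponentially large signal-to-noise ratio. The proof treats the offset as an unknown carrier phase, a device familiar from blockwise noncoherent channels~\cite{peleg,colavolpe}.

\begin{theorem}
\label{thm:gaussian}
Suppose that, for each $m$, $\bm{y}=\bm{u}+\bm{n}$, where $\bm{n}$ is circularly symmetric Gaussian with invertible covariance matrix $K$ and is independent of $(\bm{x},\bm{u})$. Let $\rho_m\triangleq\mathbb{E}(\bm{u}^\herm K^{-1}\bm{u})$. Then $\Delta_m\leq\log(1+\rho_m)$. In particular, $\delta=0$ if $\log(1+\rho_m)=o(m)$.
\end{theorem}

\begin{proof}
Let $\tau$ be uniform on $\mathbb{T}$ and independent of $(\bm{x},\bm{u},\bm{n})$, and let $\bm{v}\triangleq\tau\bm{y}$. Given $(\bm{x},\bm{y})$, the vector $\bm{v}$ is uniform on $[\bm{y}]$. So $\bm{v}$ determines $[\bm{y}]$ and is conditionally independent of $(\bm{x},\bm{y})$ given $[\bm{y}]$. Since $\bm{y}=\tau^\ast\bm{v}$,
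\[
\Delta_m=I(\bm{x};\bm{y}\mid\bm{v})\leq I(\bm{x};\tau\mid\bm{v})\leq I(\tau;\bm{x},\bm{u},\bm{v})=I(\tau;\bm{v}\mid\bm{x},\bm{u}).
\]
Here $\bm{v}=\tau\bm{u}+\tau\bm{n}$, where $\tau\bm{n}$ is distributed as $\bm{n}$ and is independent of $(\tau,\bm{x},\bm{u})$. Given $(\bm{x},\bm{u})$, the covariance of $\bm{v}$ is $K+\bm{u}\bm{u}^\herm$. The Gaussian maximum-entropy bound and Jensen's inequality now give
\[
\Delta_m\leq\mathbb{E}\log\frac{\det(K+\bm{u}\bm{u}^\herm)}{\det K}
=\mathbb{E}\log\big(1+\bm{u}^\herm K^{-1}\bm{u}\big)\leq\log(1+\rho_m).\qedhere
\]
\end{proof}

\section{Discussion}
\label{sec:discussion}

No condition on the channel is needed if the coherent receiver resolves the phase offset only to subexponentially many levels.

\begin{corollary}
Let $\bm{r}$ be a measurable function of $\bm{y}$ that takes at most $L_m$ values on each phase class. For every channel and every input distribution,
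\[
I(\bm{x};\bm{r})\leq I(\bm{x};\bm{s})+2m+\log L_m.
\]
If $\log L_m=o(m)$, a receiver that observes $\bm{r}$ therefore has capacity at most $C_\sld+1$.
\end{corollary}

\begin{proof}
We have $I(\bm{x};\bm{r})\leq I(\bm{x};\bm{s})+I(\bm{x};\bm{r}\mid\bm{s})$, and by Theorem~\ref{thm:count} each value of $\bm{s}$ leaves at most $2^{2m}L_m$ possible values of $\bm{r}$.
\end{proof}

The choice $\bm{r}=[\bm{y}]$, with $L_m=1$, is the coherent receiver of~\cite{mecozzi}. The choice $\bm{r}=\bm{w}$, with $L_m=m$, gives the unconditional bound~\cite[Eq.~(12)]{tasbihi}, with the loss $2m+1+\log m$ reduced by one bit. Both of these observations determine $\bm{s}$, so for either one (\ref{eq:capacity}) holds on every channel.

The two extensions noted in~\cite{tasbihi} carry over as well. An affine change of the time variable replaces $[0,1)$ by any bounded interval. Also, the proofs use $\bm{s}$ only as a description of the magnitude of the truncated waveform, so the square may be replaced by any one-to-one measurable function of that magnitude.

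\begin{thebibliography}{9}

\bibitem{walther}
A.~Walther, ``The question of phase retrieval in optics,'' {\it Optica Acta}, vol.~10, no.~1, pp.~41--49, 1963.

\bibitem{mecozzi}
A.~Mecozzi and M.~Shtaif, ``Information capacity of direct detection optical transmission systems,'' {\it J. Lightwave Technol.}, vol.~36, no.~3, pp.~689--694, 2018.

\bibitem{tasbihi}
A.~Tasbihi and F.~R. Kschischang, ``On the capacity of waveform channels under square-law detection of time-limited signals,'' arXiv:2001.08138, Jan. 2020. All comments and numbering above refer to this version.

\bibitem{beinert}
R.~Beinert and G.~Plonka, ``Ambiguities in one-dimensional discrete phase retrieval from Fourier magnitudes,'' {\it J. Fourier Anal. Appl.}, vol.~21, no.~6, pp.~1169--1198, 2015.

\bibitem{bendory}
T.~Bendory, R.~Beinert, and Y.~C. Eldar, ``Fourier phase retrieval: Uniqueness and algorithms,'' arXiv:1705.09590, 2017.

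\bibitem{edidin}
D.~Edidin, ``The geometry of ambiguity in one-dimensional phase retrieval,'' arXiv:1811.06963, 2018.

\bibitem{gray}
R.~M. Gray, {\it Entropy and Information Theory}, 2nd~ed. Springer, 2011.

\bibitem{peleg}
M.~Peleg and S.~Shamai (Shitz), ``On the capacity of the blockwise incoherent MPSK channel,'' {\it IEEE Trans. Commun.}, vol.~46, no.~5, pp.~603--609, 1998.

\bibitem{colavolpe}
G.~Colavolpe and R.~Raheli, ``The capacity of the noncoherent channel,'' {\it Eur. Trans. Telecommun.}, vol.~12, no.~4, pp.~289--296, 2001.

\end{thebibliography}
\end{document}
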